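\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rk}{rank}

\title{The Optimal Arithmetic Complexity of Integer Bilinear Algorithms for Multiplying $2 \times 2$ by $2 \times n$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With seven multiplications, the product of two $2 \times 2$ matrices takes 15 additions, or 12 after a change of basis, and neither count can be lowered. For larger dimensions, computer searches have produced a long series of records. To our knowledge, none of them has been matched by a lower bound covering all algorithms of the same rank.

In this work we find the optimum for an infinite family of dimensions. We consider bilinear algorithms that multiply a $2 \times 2$ matrix by a $2 \times n$ matrix with $4n-s$ multiplications, where $1 \le s \le n/2$. This covers every rank below the naive one. With integer coefficients and no change of basis, the least number of additions is $2n+7s+4$. With a change of basis, over the integers or any field, it is $2n+5s+3$ if $n=2s$ and $2n+5s+4$ otherwise. We also show that, over any field and without a change of basis, saving one multiplication costs exactly 11 extra additions whenever all three dimensions are at least two. For $3 \times 3$ matrices the optimum at rank 26 is therefore 29. The optimum at rank 23 remains open.
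\end{abstract}

\section{Introduction}
Strassen's algorithm~\cite{Strassen} multiplies $2 \times 2$ matrices with seven multiplications, which is the least possible number~\cite{HK,Winograd}. Winograd's variant of it uses 15 additions\footnote{Subtractions count as additions throughout.}. Probert~\cite{Probert} proved in 1976 that 15 are necessary, and Bshouty~\cite{Bshouty} extended this to arbitrary coefficients. When the inputs and the output may be written in other bases, the optimum drops to 12, as shown by Karstadt and Schwartz~\cite{KS}. As in~\cite{MSS}, we call the number of multiplications the rank and the number of additions the arithmetic complexity.

In larger dimensions, upper bounds on the arithmetic complexity have been found by computer search, with a change of basis~\cite{Beniamini} and without one~\cite{MS}. For $3 \times 3$ matrices at rank 23, M{\aa}rtensson, Stankovski Wagner and Stapleton reached 59 additions~\cite{MSS}. The records now stand at 55 without a change of basis~\cite{KI,Side55} and 51 with one~\cite{SP}. Sidebottom showed that no scheme in the Heule--Kauers--Seidl database does better~\cite{Side51}. For all integer algorithms without a change of basis, the known lower bound is 50~\cite{OptZ}.

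The authors of~\cite{MSS} remark that the optimal arithmetic complexity is unknown for most dimensions beyond $2 \times 2$. We settle this question for integer algorithms whenever two of the three dimensions equal two. Here the optimal rank is $\lceil 7n/2 \rceil$, where $n$ is the third dimension, by the work of Hopcroft and Kerr~\cite{HK}. We do not narrow the gap between 50 and 55.

We use the same cost model as the records above. Let $\langle p,q,n \rangle$ denote the product of a $p \times q$ matrix $A$ and a $q \times n$ matrix $B$. An \emph{algorithm} of rank $r$ is an identity
\[
AB=\sum_{t=0}^{r-1} a_t(A)\,b_t(B)\,c_t ,
\]
where the $a_t$ and $b_t$ are nonzero linear forms and the $c_t$ are nonzero $p \times n$ matrices. Three separate linear straight-line programs compute the $a_t(A)$, the $b_t(B)$, and the output from the $r$ products. Intermediate results may be reused, and multiplication by a constant of the coefficient ring is free. With a \emph{change of basis}, the two inputs and the output are each represented in an arbitrary basis of their matrix space, and the conversions are not counted.

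\begin{theorem}\label{thm:plain}
Let $1 \le s \le n/2$. Over $\Z$ or $\F_2$, and without a change of basis, the least arithmetic complexity of a rank $4n-s$ algorithm for $\langle 2,2,n \rangle$ is $2n+7s+4$.
\end{theorem}

\begin{theorem}\label{thm:basis}
Let $1 \le s \le n/2$. Over $\Z$ or any field, and with a change of basis, the least arithmetic complexity of a rank $4n-s$ algorithm for $\langle 2,2,n \rangle$ is $2n+5s+3$ if $n=2s$, and $2n+5s+4$ if $n>2s$.
\end{theorem}

\begin{theorem}\label{thm:first}
Let $p,q,n \ge 2$. Over $\Z$ or any field, and without a change of basis, the least arithmetic complexity of a rank $pqn-1$ algorithm for $\langle p,q,n \rangle$ is $p(q-1)n+11$.
\end{theorem}

For $n=2$ the first two theorems give back the values 15 and 12. Further values are listed in Table~\ref{tab:values}. We do not know whether Theorem~\ref{thm:plain} holds over every field when $s \ge 2$.

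\begin{table}[ht!]
\centering
\begin{tabular}{llccccc}
\toprule
 & $n$ & 2 & 3 & 4 & 5 & 6\\
 & Rank & 7 & 11 & 14 & 18 & 21\\
\midrule
$\langle 2,2,n \rangle$, $\langle n,2,2 \rangle$ & No change of basis & 15 & 17 & 26 & 28 & 37\\
 & Change of basis & 12 & 15 & 21 & 24 & 30\\
\midrule
$\langle 2,n,2 \rangle$ & No change of basis & 15 & 19 & 30 & 34 & 45\\
 & Change of basis & 12 & 17 & 25 & 30 & 38\\
\bottomrule
\end{tabular}
\caption{The optimal arithmetic complexity of integer algorithms of optimal rank.}
\label{tab:values}
\end{table}

To treat the three programs alike, we also view $c_t$ as a linear form in the entries of a $p \times n$ matrix $C$. Let $\ell_a$, $\ell_b$ and $\ell_c$ be the least numbers of additions that compute all the $a_t$, all the $b_t$ and all the $c_t$. These programs start from the matrix entries, or from any basis of forms if a change of basis is allowed. The transposition principle~\cite{KKB} says that if an $r \times e$ matrix without zero rows or columns can be applied with $\ell$ additions, then its transpose can be applied with $\ell+r-e$ additions. The best implementation of an algorithm therefore uses
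\begin{equation}\label{eq:cost}
\ell_a+\ell_b+\ell_c+r-pn
\end{equation}
additions. Permuting the three dimensions permutes the three families of forms. Hence Theorems~\ref{thm:plain} and~\ref{thm:basis} hold unchanged for $\langle n,2,2 \rangle$, and with $2n-4$ more additions for $\langle 2,n,2 \rangle$.

The upper bounds come from Winograd's variant, which Table~\ref{tab:winograd} gives in the row-wise indexing
\[
\begin{pmatrix} C_0 & C_1\\ C_2 & C_3 \end{pmatrix}
=\begin{pmatrix} A_0 & A_1\\ A_2 & A_3 \end{pmatrix}
\begin{pmatrix} B_0 & B_1\\ B_2 & B_3 \end{pmatrix}.
\]
Apply it to $s$ disjoint pairs of columns of $B$, computing the $a_t$ only once, and multiply the other columns naively. Then $(\ell_a,\ell_b,\ell_c)$ is at most $(4,4s,4s)$. Changing basis in each block of $B$ and $C$ gives $(4,3s,3s)$. If $n=2s$ there are no naive columns, and changing basis in $A$ as well gives $(3,3s,3s)$. For Theorem~\ref{thm:first}, replace one $\langle 2,2,2 \rangle$ block of the naive algorithm, which gives $(4,4,4)$. In each case~\eqref{eq:cost} is the claimed value.

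\begin{table}[ht!]
\centering
\begin{tabular}{clll}
\toprule
$t$ & $a_t$ & $b_t$ & $c_t$\\
\midrule
0 & $A_2+A_3-A_0$ & $B_0-B_1+B_3$ & $C_1+C_2+C_3$\\
1 & $A_0$ & $B_0$ & $c_0+C_0$\\
2 & $A_1$ & $B_2$ & $C_0$\\
3 & $A_1-a_0$ & $B_3$ & $C_1$\\
4 & $A_3$ & $B_2-b_0$ & $C_2$\\
5 & $a_0+A_0$ & $B_3-b_0$ & $c_0-C_2$\\
6 & $A_3-a_0$ & $b_0-B_0$ & $c_0-C_1$\\
\bottomrule
\end{tabular}
\caption{Winograd's variant of Strassen's algorithm. Each column takes four additions: compute row 5 from two entries, then row 0, then the two remaining sums. Row 0 and the three plain entries of a column form a basis, from which three additions suffice, as in~\cite{KS}.}
\label{tab:winograd}
\end{table}

Our contribution is the matching lower bounds, which are proved in full in the Appendix. Like earlier bounds~\cite{Probert,Side51}, they count distinct linear forms. The difficulty for $n>2$ is that several products may share a form. We restrict $B$ to the common kernel of the shared forms, and prove rank inequalities that hold on an arbitrary subspace. Lemmas~\ref{lem:dual} and~\ref{lem:count} adapt the counting argument of Hopcroft and Kerr~\cite{HK} to subspaces. The normalization in Lemma~\ref{lem:rank} follows the work of Tsyganov et al.~\cite{Tsyganov} on the rank of $\langle 3,2,n \rangle$. On the whole space that lemma gives the rank bound $\lceil 7n/2 \rceil$, for which we claim no novelty.

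\newpage
\appendix

\section{Multiplication on Subspaces}
We work over a field $F$. A lower bound over $\mathbb{Q}$ also holds over $\Z$. The letters $\eta,u$ denote column vectors, and $\xi,\zeta,z$ denote row vectors. We write $e_1,e_2$ for the unit columns and $E_{ij}$ for the matrix units. A \emph{direction} is a nonzero vector up to a scalar.

Two symmetries are used. The identity $\operatorname{tr}(C^TAB)=\operatorname{tr}(B^TA^TC)$ exchanges the $b_t$ with the $c_t$ and transposes $A$. We refer to this as \emph{duality}. Also, for invertible $G$ and $G'$, replacing $A$, $B$ and $AB$ by $GAG'^{-1}$, $G'B$ and $GAB$ turns an algorithm into an algorithm. We call this \emph{changing coordinates}.

For spaces of matrices $H$ and $K$, let $R(H,K)$ be the least number of products $a_t(A)b_t(B)$ that compute $AB$ for all $A \in H$ and $B \in K$. It is at least the dimension of the span of these matrices $AB$.

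We use the standard \emph{substitution} argument in the following form. Suppose that $j$ of the $b_t$ are linearly independent on a subspace $K_0 \subseteq K$. Their common kernel $K' \subseteq K$ satisfies $K'+K_0=K$, and restricting $B$ to $K'$ removes $j$ products.

Now let $K$ be an $m$-dimensional space of $2 \times n$ matrices, and let $\eta \ne 0$. Let $K_\eta$ consist of the matrices in $K$ of the form $\eta z$, and put $\kappa_\eta=\dim K_\eta$. If $\eta$ and $\eta'$ are independent, then $K_\eta \cap K_{\eta'}=0$, so
\begin{equation}\label{eq:kappa}
\kappa_\eta+\kappa_{\eta'} \le m .
\end{equation}
A nonzero form on $2 \times 2$ matrices has \emph{type} $\eta$ if it equals $\xi A\eta$ for some $\xi$. Equivalently, it vanishes whenever $A\eta=0$.

\begin{lemma}\label{lem:dual}
Let $D$ be the space of all matrices $\left(\begin{smallmatrix}\alpha&0\\ \beta&\alpha\end{smallmatrix}\right)$. Then $R(D,K) \ge 2m-\kappa_{e_2}$.
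\end{lemma}

\begin{proof}
Write $\kappa=\kappa_{e_2}$. As $D$ contains the identity, the $b_t$ have no common nonzero root in $K_{e_2}$. Substitution removes $\kappa$ products and leaves a space $K'$ whose first rows form a space of dimension $m-\kappa$. The matrices $B$ and $E_{21}B$ with $B \in K'$ span at least $2(m-\kappa)$ dimensions, so at least that many products remain.
\end{proof}

\begin{lemma}\label{lem:small}
If $H$ is a space of $p \times q$ matrices of dimension $h \in \{1,2,3\}$, then $R(H,F^{q \times n}) \ge hn$.
\end{lemma}

\begin{proof}
If the columns of the matrices in $H$ span at least $h$ dimensions, then the matrices $AB$ span at least $hn$. By duality, the bound also holds if the rows span at least $h$ dimensions. Otherwise $h \le (h-1)^2$, so $h=3$, and in suitable coordinates $H$ is a hyperplane of the $2 \times 2$ matrices. According to the rank of its equation, we may take this hyperplane to be $A_{12}=0$ or $A_{11}=A_{22}$. Both contain $D$, and Lemma~\ref{lem:dual} gives $3n$.
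\end{proof}

\section{The Cost of the First Saved Multiplication}
Consider a program that computes the $a_t$ from a basis of forms. Put each starting form in a group of its own. Whenever the program adds nonzero forms from two different groups, merge these groups. The result of an operation joins the group of its operands. The \emph{size} of a group is the number of starting forms in it.

Fix a group of size $h$, and let $H$ be the $h$-dimensional space on which all starting forms outside the group vanish. The products whose $a_t$ lies in the group compute $AB$ for $A \in H$. By Lemma~\ref{lem:small}, there are at least $hn$ of them if $h \le 3$. This proves the following.

\begin{lemma}\label{lem:groups}
In an algorithm for $\langle p,q,n \rangle$ of rank less than $pqn$, some group has size $h \ge 4$ and fewer than $hn$ products. In particular $\ell_a \ge 3$, even with a change of basis.
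\end{lemma}

The next lemma says that three additions are too few if the entries of $A$ must also be available.

\begin{lemma}\label{lem:three}
Consider a rank $r$ algorithm for $\langle 2,2,n \rangle$. Suppose that a program with at most three additions, starting from any basis, yields all the $a_t$ and all four entries of $A$. Then $r \ge 4n$.
\end{lemma}

\begin{proof}
Suppose that $r<4n$. By Lemma~\ref{lem:groups} there are three additions, each of which merges two groups. Up to scalars the program thus contains seven forms. Each addition gives a \emph{triple} of forms, its operands and its result, which satisfy a linear relation with nonzero coefficients. These three relations span all relations among the seven forms.

The incidence graph of forms and triples is connected and has ten vertices and nine edges, so it is a tree. There are two shapes. In a \emph{star}, all three triples share one form. In a \emph{path}, two disjoint outer triples each share one form with a middle triple.

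Call two forms $f,g$ of a triple a \emph{pair} if neither lies in another triple. A star has three pairs and a path has two. For each pair, the relations allow $f$ and $g$ to be nonzero while the other five forms vanish. After scaling $f$ and $g$, there is therefore a matrix $N$ with $f(N)=g(N)=1$ on which the other five forms vanish. The nonzero entries of $N$ are exactly the entries that belong to the pair.

Collect the products by their first factor, and write
\begin{equation}\label{eq:collect}
AB=\sum_f f(A)\,L_f(B),
\end{equation}
summing over the seven forms. Each $L_f$ is a linear map, and at least $\rk L_f$ products use $f$. For a pair we have $L_f(B)+L_g(B)=NB$.

If $N$ were invertible, the pair would have at least $2n$ products. Lemma~\ref{lem:small}, applied to the two-dimensional space on which its triple vanishes, would give $2n$ further products. Hence $N$ has rank one. Put $\varepsilon=\rk L_f+\rk L_g-n$. Then:
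\begin{enumerate}
\item[(i)] On the space $\{B : NB=0\}$, the map $L_f=-L_g$ has rank at most $\varepsilon$. Indeed, this space has codimension $n$ and contains the common kernel of $L_f$ and $L_g$, which has codimension at most $n+\varepsilon$.
\item[(ii)] If $\xi N=0$, then $\xi L_f=-\xi L_g$ has rank at most $\varepsilon$. Indeed, the images of $L_f$ and $L_g$ span at most $n+\varepsilon$ dimensions, and $\xi$ annihilates the $n$-dimensional subspace of matrices $NB$.
\end{enumerate}
We write $f_i,g_i,N_i,\varepsilon_i$ for the data of pair $i$.

\emph{The star.} Let $h$ be the shared form. If its coefficient matrix has rank two, then $h$ is not an entry, so some pair consists of two entries. Since $h$ is a combination of these, they lie in different rows and columns. The matrix $N$ of that pair is then invertible, which we have excluded.

Thus $h(A)=\xi A\eta$. Since $N_i$ has rank one and $h(N_i)=0$, either $N_i\eta=0$ or $\xi N_i=0$. By (i) or (ii), the maps $z \mapsto \xi L_{f_i}(\eta z)$ and $z \mapsto \xi L_{g_i}(\eta z)$ are opposite and have rank at most $\varepsilon_i$. Take $A$ with $h(A)=1$, so that $z \mapsto \xi A\eta z$ is the identity. Then~\eqref{eq:collect} gives
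\[
n \le \rk L_h+\varepsilon_1+\varepsilon_2+\varepsilon_3 \le r-3n,
\]
a contradiction.

\emph{The path.} Let the middle triple be $\{h_1,h_2,h_3\}$, and let the outer ones be $\{f_i,g_i,h_i\}$ for $i=1,2$. Put $\mu=\sum_j \rk L_{h_j}+\varepsilon_1+\varepsilon_2$. As $r \ge \mu+2n$, it suffices to show that $\mu \ge 2n$.

We claim that some triple contains two entries from one row or one column. Each pair contains an entry, because $N_i \ne 0$. If a pair contains two, the claim follows from $\rk N_i=1$. Otherwise the middle triple contains two entries, so we may assume that $h_1$ is an entry. The two triples through $h_1$ each contain a further entry. These entries are distinct, so one of them shares a row or a column with $h_1$. This proves the claim. By duality and renumbering, we may assume that some triple contains both entries of the first row.

Suppose that it is the middle triple, and let $\xi=(1,0)$. Then $\xi N_1=\xi N_2=0$. If $B$ lies in the kernels of the three maps $L_{h_j}$ and the two maps $\xi L_{f_i}$, then $\xi AB=0$ for all $A$, so $B=0$. By (ii), $\mu \ge 2n$.

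Suppose instead that it is an outer triple, say the first. Let $W$ be the sum of the images of the $L_{h_j}$ and the two spaces $\{L_{f_i}(B) : N_iB=0\}$. By (i), $\dim W \le \mu$. The first outer triple vanishes exactly on the matrices $A$ with zero first row. For such $A$, and $B$ with $N_2B=0$, equation~\eqref{eq:collect} gives $AB \in W$. Hence $W$ contains every matrix with zero first row.

The two outer triples together span all forms. So the matrices $A$ on which the second outer triple vanishes have arbitrary first rows. For such $A$, and $B$ with $N_1B=0$, we again have $AB \in W$, and the first row of $AB$ is arbitrary. Thus $\dim W=2n$.
\end{proof}

\begin{lemma}\label{lem:four}
Without a change of basis, every algorithm for $\langle p,q,n \rangle$ of rank less than $pqn$ has $\ell_a,\ell_b,\ell_c \ge 4$.
\end{lemma}

\begin{proof}
By permuting the dimensions, it suffices to treat $\ell_a$. If $\ell_a \le 3$, Lemma~\ref{lem:groups} gives a group of four entries with fewer than $4n$ products. By Lemma~\ref{lem:three}, these entries do not form a $2 \times 2$ submatrix. So one of them is alone in its row or in its column. By duality we may assume that it is alone in column $j$.

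Substitution, applied to the matrices $B$ supported in row $j$, removes $n$ products of the group. Now set the lone entry to zero. The result no longer depends on row $j$ of $B$, and by Lemma~\ref{lem:small} the other three entries need $3n$ products. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By Lemma~\ref{lem:four}, the value of~\eqref{eq:cost} is at least $12+(pqn-1)-pn$. The Introduction gives an algorithm that attains it.
\end{proof}

\section{The Lower Bound with a Change of Basis}

\begin{lemma}\label{lem:rank}
Let $F$ be infinite, and let $K$ be an $m$-dimensional space of $2 \times n$ matrices. Then $R(F^{2 \times 2},K) \ge 7m/4$. If equality holds, then $K$ consists of all matrices whose rows lie in some fixed subspace.
\end{lemma}

\begin{proof}
Take a shortest computation, with $r$ products. Call $\eta \neq 0$ \emph{admissible} if no $a_t$ has type $\eta$. All but finitely many directions are admissible. We show that
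\begin{equation}\label{eq:admissible}
2r \ge 4m-\kappa_\eta \qquad \text{for every admissible } \eta .
\end{equation}
No $a_t$ vanishes on the whole space $\{A : A\eta=0\}$. As $F$ is infinite, this space contains a nonzero matrix on which no $a_t$ vanishes. After changing coordinates and rescaling the products, we may assume that $\eta=e_2$ and that $a_t(E_{11})=1$ for all $t$. Write $\kappa=\kappa_\eta$.

Regard $a(A)=(a_t(A))_t$ and $b(B)=(b_t(B))_t$ as vectors in $F^r$, and multiply such vectors coordinatewise. With $\Gamma(x)=\sum_t x_tc_t$ we have $\Gamma(a(A)b(B))=AB$. In particular, $b$ is injective on $K$. Let $K'$ be a complement of $K_\eta$ in $K$, and put
\begin{gather*}
\sigma=a(E_{21}), \qquad \tau=a(E_{12}),\\
P=b(K_\eta), \qquad Q=b(K'), \qquad P_0=\{x \in P : \sigma x \in P\}.
\end{gather*}
A matrix in $K_\eta$ has zero first row, and a matrix in $K'$ is determined by its first row.

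The map $\Gamma$ vanishes on $P+\sigma P$, which has dimension $2\kappa-\dim P_0$. Its image contains $E_{11}K'+E_{21}K'$, which has dimension $2(m-\kappa)$. Hence
\begin{equation}\label{eq:first}
r \ge 2m-\dim P_0 .
\end{equation}

Next, suppose that
\[
x_1+x_2+\sigma x_3+\tau x_4=0, \qquad x_1 \in P,\quad x_2,x_3 \in Q,\quad x_4 \in P_0 .
\]
Let $z_2,z_3$ be the first rows of the matrices that $b$ maps to $x_2,x_3$. Let $z_4,z_4'$ be the second rows of the matrices that $b$ maps to $x_4,\sigma x_4$. Applying $\Gamma$ gives $e_1(z_2+z_4)+e_2z_3=0$. So $x_3=0$ and $z_4=-z_2$. Multiplying the relation by $\sigma$ and then applying $\Gamma$ gives $e_2z_2+e_1z_4'=0$. So $z_2=z_4=0$, and all four $x_i$ are zero. Therefore
\begin{equation}\label{eq:second}
r \ge \kappa+2(m-\kappa)+\dim P_0 .
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:second} proves~\eqref{eq:admissible}.

By~\eqref{eq:kappa}, one of any two admissible directions has $\kappa_\eta \le m/2$. Hence $r \ge 7m/4$. If equality holds, then $\kappa_\eta=m/2$ for every admissible $\eta$. Choose independent $\eta,\eta'$ such that $\eta$, $\eta'$ and $\eta+\eta'$ are admissible. Then $K=\eta Z \oplus \eta' Z'$ for two row spaces $Z,Z'$ of dimension $m/2$. Since $K_{\eta+\eta'}=(\eta+\eta')(Z \cap Z')$ also has dimension $m/2$, we get $Z=Z'$.
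\end{proof}

We now fix notation for a rank $4n-s$ algorithm for $\langle 2,2,n \rangle$ over any field. Suppose that the $b_t$ take $d=d_1+d_2$ directions, of which $d_1$ occur once and $d_2$ occur more than once. Call the corresponding products \emph{single} and \emph{repeated}. Let $K$ be the common kernel of the repeated $b_t$, and let $m=\dim K$. The $d_1$ single products compute $AB$ for all $B \in K$. From $d_2 \ge 2n-m$ and $4n-s \ge d_1+2d_2$ we obtain
\begin{equation}\label{eq:repeat}
d \ge 2n+d_1-m, \qquad s \le 2m-d_1 .
\end{equation}

\begin{lemma}\label{lem:directions}
Over an infinite field, $d \ge 2n+3s$. If equality holds, then $m=4s$, $d_1=7s$, $d_2=2n-4s$, and every repeated direction occurs exactly twice. The $c_t$ also take at least $2n+3s$ directions.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rank} gives $4d_1 \ge 7m$, that is, $d_1-m \ge 3(2m-d_1)$. Now apply~\eqref{eq:repeat}. If $d=2n+3s$, every inequality used is an equality, which gives the stated values. The last statement follows by duality.
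\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
We may extend the field, so assume that it is infinite. A program starts with $2n$ directions, and each addition creates at most one more. Hence $\ell_b,\ell_c \ge 3s$ by Lemma~\ref{lem:directions}. Also $\ell_a \ge 3$ by Lemma~\ref{lem:groups}. So~\eqref{eq:cost} is at least $2n+5s+3$. It remains to exclude $(\ell_a,\ell_b,\ell_c)=(3,3s,3s)$ when $n'=n-2s$ is positive.

In that case equality holds in Lemma~\ref{lem:directions}, and hence in Lemma~\ref{lem:rank}. So $K$ consists of all matrices with rows in some space of dimension $2s$, and $AB \in K$ for $B \in K$. The $7s$ single products are linearly independent on $F^{2 \times 2} \times K$, since no shorter computation exists. Their matrices $c_t$ therefore lie in $K$. These products thus form a rank $7s$ algorithm for $\langle 2,2,2s \rangle$, and by Lemma~\ref{lem:directions} their $c_t$ take $7s$ directions. All the $c_t$ together take $2n+3s$ directions, so at most $2n'$ of these lie outside $K$.

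Now take both $B$ and $AB$ modulo $K$. The repeated products alone then compute $\langle 2,2,n' \rangle$. Their forms $b_t$ take $2n'$ directions, which form a basis, and each occurs twice. Their nonzero $c_t$ span the output space and take at most $2n'$ directions, so these directions form a basis as well.

Let $B$ belong to the basis dual to the directions of the $b_t$. Only two products $t,t'$ have $b_t(B),b_{t'}(B) \neq 0$, so the space of all $AB$ has dimension at most two. Hence $B=\eta z$, and $c_t,c_{t'}$ span $F^2z$. Different directions $z$ use disjoint pairs of the $2n'$ output directions, so at most $n'$ directions $z$ occur. There are $2n'$ basis matrices. Two of them are therefore $\eta z$ and $\eta'z$, with $\eta,\eta'$ independent, and both use the same two output directions $uz$ and $u'z$.

Up to scalars, the first factors of the four products involved are the coordinates of $A\eta$ and $A\eta'$ in the basis $u,u'$. After changing coordinates, they are the four entries of $A$. Since $\ell_a=3$ and the rank is less than $4n$, this contradicts Lemma~\ref{lem:three}.
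\end{proof}

\section{The Lower Bound without a Change of Basis}
In this section $F=\F_2$. The nonzero columns are $e_1$, $e_2$ and $e_3:=e_1+e_2$. The extra cost comes from entries of $B$ that do not occur among the $b_t$. The next lemma will detect such entries.

\begin{lemma}\label{lem:count}
Let $K$ be an $m$-dimensional space of $2 \times n$ matrices. Suppose that $r$ products with $a_t \ne 0$ compute $AB$ for all $A \in F^{2 \times 2}$ and $B \in K$. For $i=1,2,3$, let $U_i$ be the space of all $B \in K_{e_i}$ such that $b_t(B)=0$ whenever $a_t$ does not have type $e_i$. Then $\dim U_3 \ge 9m-5r$.
\end{lemma}

\begin{proof}
Let $k_i$ be the number of products whose $a_t$ has type $e_i$, and let $k_0$ be the number of the other products. Write $\kappa_i=\kappa_{e_i}$.

The forms $b_t$ of the products not of type $e_i$ span $\kappa_i-\dim U_i$ dimensions on $K_{e_i}$. Substitution removes that many of these products. Restricting to $Ae_i=0$ then removes the $k_i$ products of type $e_i$. For such $A$, the matrices $AB$ depend only on $B$ modulo $K_{e_i}$, and they span $2(m-\kappa_i)$ dimensions. Hence
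\begin{equation}\label{eq:type}
r-k_i+\dim U_i \ge 2m-\kappa_i .
\end{equation}
For $B \in U_1$ only products of type $e_1$ contribute, and the matrices $AB$ span $2\dim U_1$ dimensions. So $k_1 \ge 2\dim U_1$, and~\eqref{eq:type} gives
\begin{equation}\label{eq:one}
2r-k_1 \ge 4m-2\kappa_1 .
\end{equation}

For a nonzero row $\zeta \in F^2$, let $S_\zeta$ consist of the form $\zeta Ae_2$ and the two forms $\zeta Ae_1+\zeta'Ae_2$ with $\zeta' \notin \{0,\zeta\}$. The three sets $S_\zeta$ partition the nine nonzero forms that have type $e_2$ or no type. If $G$ has rows $\zeta,\zeta'$, then $S_\zeta$ vanishes on $G^{-1}D$. By Lemma~\ref{lem:dual}, at least $2m-\kappa_2$ products have $a_t \notin S_\zeta$. Summing over $\zeta$ gives
\begin{equation}\label{eq:two}
3r-k_2-k_0 \ge 6m-3\kappa_2 .
\end{equation}
Add~\eqref{eq:one}, \eqref{eq:two} and the case $i=3$ of~\eqref{eq:type}. Since $k_0+k_1+k_2+k_3=r$, we get
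\[
5r+\dim U_3 \ge 12m-2(\kappa_1+\kappa_2)-(\kappa_2+\kappa_3).
\]
By~\eqref{eq:kappa}, the right-hand side is at least $9m$.
\end{proof}

\begin{lemma}\label{lem:entries}
In a rank $4n-s$ algorithm for $\langle 2,2,n \rangle$ over $\F_2$, the $b_t$ include at least $4s$ distinct forms that are not entries of $B$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Call column $j$ \emph{full} if $b_t=B_{1j}$ and $b_{t'}=B_{2j}$ for some $t,t'$. Fix such $t,t'$ for each full column, and consider the $j$th columns of the output matrices of all the other products.

Suppose first that these span $F^2$ for some full column $j$. Choose two of the other products whose output matrices have independent $j$th columns. Set column $j$ of $B$ to zero. Project the output along the two chosen matrices onto the matrices with zero $j$th column. This removes at least four products, and leaves an algorithm for $\langle 2,2,n-1 \rangle$ of rank at most $4(n-1)-s$. Its forms are restrictions of the $b_t$, and an entry restricts to an entry or to zero. The claim follows by induction.

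Otherwise, for every full column $j$, some $\xi \ne 0$ annihilates all these $j$th columns. Then
\[
(\xi Ae_1)B_{1j}+(\xi Ae_2)B_{2j}
\]
is a linear combination of $a_t(A)B_{1j}$ and $a_{t'}(A)B_{2j}$. So $a_t$ has type $e_1$.

Define $K$, $m$, $d$ and $d_1$ as in~\eqref{eq:repeat}, and apply Lemma~\ref{lem:count} to the $d_1$ single products. Let $B=e_3z \in U_3$, and let $j$ be full, with $b_t=B_{1j}$ as above. If product $t$ is repeated, then $b_t(B)=0$ because $B \in K$. If it is single, then $b_t(B)=0$ because $a_t$ does not have type $e_3$. Thus $z$ vanishes at every full column. So at least $\dim U_3$ columns are not full, and at most $2n-\dim U_3$ entries occur among the $b_t$. By~\eqref{eq:repeat}, the number of other forms is at least
\[
d-2n+\dim U_3 \ge (d_1-m)+(9m-5d_1)=4(2m-d_1) \ge 4s . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Reduce the algorithm modulo 2 and discard the terms that vanish. This does not increase $\ell_a$, $\ell_b$ or $\ell_c$, and the new rank is at most $4n-s$. Every form that is not an entry costs an addition, so Lemma~\ref{lem:entries} and duality give $\ell_b,\ell_c \ge 4s$. Lemma~\ref{lem:four} gives $\ell_a \ge 4$. By~\eqref{eq:cost}, the original algorithm needs at least
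\[
4+8s+(4n-s)-2n=2n+7s+4
\]
additions, and the algorithm in the Introduction attains this number.
\end{proof}

\end{document}
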